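\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\labelindent\relax
\usepackage{enumitem}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ew}{\mathbb{E}^{\xi}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fav}{f_{\text{av}}}
\def\e{\varepsilon}

\title{\LARGE \bf Stability of Slow-Fast Lipschitz Networks:\\ Asynchronous Variation Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We ask when a network of $N$ nonlinear systems follows its moving equilibrium if each node has its own slow input, possibly with jumps, and its own fast variation, possibly non-periodic. The dynamics are Lipschitz with respect to a weighted graph, and the average network is assumed exponentially stable in the maximum norm, uniformly over initial states and frozen inputs. No small-gain condition is imposed. We replace the total variation of the input, which grows with $N$, by an exponential mean of the variation met by a random walk on the graph. If this quantity grows slowly enough and the fast variation is fast enough, a tracking estimate holds with constants that depend on neither $N$ nor the graph. For two-mode switching with a positive dwell time at each node, the condition is also necessary, up to its constants, for uniform stability of all such networks. We then characterize the families of graphs on which bounding the variation of each node separately is enough. Finally, for periodic switching with independent uniform offsets, a period of order $\ln N/\ln\ln N$ suffices with high probability on every graph, and a linear ring network requires this order.
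\end{abstract}

\section{INTRODUCTION}
Our object is a network of $N$ nonlinear subsystems
\begin{equation}\label{eq:sys}
\dot x_i(t)=f_i(x(t),u(t),t/\e),\qquad i=1,\dots,N,
\end{equation}
in which $x=(x_1,\dots,x_N)$ collects the node states, $u=(u_1,\dots,u_N)$ collects one slow input per node, and the last argument, with $\e>0$ small, carries the fast variation. One may think of many power converters, each with its own PWM carrier and its own occasional changes of mode.

For a single system there is an established recipe: average out the fast variation, assume stability for frozen $u$, and bound the total variation of $u$. This criterion was developed in~\cite{gao}, covers average dwell time~\cite{hespanha}, and was combined with averaging in~\cite{LSlinear,LSnonlinear}. Tran, Liberzon, and Shim~\cite{TLS}, our starting point, let the equilibrium move and jump with $u$ and proved practical tracking under periodic fast variation. When $N$ is large and the nodes are not synchronized, neither obvious way of calling $u$ slow is satisfactory:
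\begin{itemize}[leftmargin=*,nosep]
\item One can bound the total variation of the whole vector $u$. If each node switches once every $\tau$ time units, this variation grows at rate $N/\tau$, so $\tau$ must be of order $N$.
\item One can bound the total variation of each $u_i$. This scales well but is not sufficient, because the switches may travel along with a disturbance and amplify it at every node.
\end{itemize}

Existing results for networks typically assume more than frozen stability. Small-gain conditions are used in~\cite{yang} for interconnected switched systems and in~\cite{kawan,sharifi} for infinite networks, while~\cite{reber} imposes a spectral condition on matrices of Lipschitz constants. The relaxed small-gain condition of~\cite{noroozi} is also necessary for exponential input-to-state stability in the supremum norm. It is the closest relative of our Lemma~\ref{lem_loc}, but it concerns time-invariant discrete-time networks. In mathematical physics, global rapid mixing is known to imply robustness to perturbations that are small at every site~\cite{cubitt}. Switches, in contrast, are rare but large.

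This work identifies the notion of slowness that suits networks, which we call the \emph{network variation}. For Lipschitz networks whose frozen averages are uniformly exponentially stable in the maximum norm, a bound on it yields tracking uniformly in the size and the graph (Theorem~\ref{th_track}). For two-mode switching with a dwell time at each node, such a bound is necessary up to its constants (Theorem~\ref{th_conv}). Together, these results determine the graph families on which node-wise bounds suffice (Theorem~\ref{th_graph}) and the order of the period needed under random offsets (Theorem~\ref{th_rand}).

Some ingredients are classical. The truncation in Lemma~\ref{lem_loc} comes from interpolation theory~\cite{tartar}. The exponential functional of a random walk is the Feynman--Kac functional of the parabolic Anderson model~\cite{carmona}, and the lower bound in Theorem~\ref{th_rand} is a rare-region argument of the kind used for that model.

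\emph{Notations:} We write $|x_i|$ for the Euclidean norm, $[x]:=(|x_1|,\dots,|x_N|)$, and $\|x\|:=\max_i|x_i|$. Matrix norms are induced by $\|\cdot\|$. Inequalities between vectors or matrices are entrywise, $\one$ is the vector of ones, $I_B$ is the diagonal indicator matrix of a set $B$ of nodes, and $s_+:=\max\{s,0\}$.

\section{MAIN RESULTS}
The state lies in a product $X=X_1\times\dots\times X_N$ of closed convex sets, for instance the whole space. The slow input lies in a set $\Gamma$, which need not be convex or a product. It is normalized so that $\|u-u'\|\leq1$ for $u,u'\in\Gamma$. The graph is described by a nonnegative matrix $P$ with $P\one=\one$ and $P_{ii}\geq1/2$.

\begin{assumption}[Network]\label{ass_f}
The map $f$ is measurable in its last argument. There are $L\geq1$ and $b\geq0$ such that, for all $x,x'\in X$, $u,u'\in\Gamma$, and $\theta\geq0$,
\begin{subequations}
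\begin{align}
[f(x,u,\theta)]&\leq LP(b\one+[x]),\label{eq:growth}\\
[f(x,u,\theta)-f(x',u,\theta)]&\leq LP[x-x'],\label{eq:lip}\\
[f(x,u,\theta)-f(x,u',\theta)]&\leq L(\Lambda P+P\Lambda)(b\one+[x]),\label{eq:lipu}
\end{align}
\end{subequations}
where $\Lambda:=\operatorname{diag}[u-u']$. Solutions of~\eqref{eq:sys} starting in $X$ exist and remain in $X$ for all future times.
\end{assumption}

Thus $LP_{ij}$ bounds the influence of node $j$ on node $i$, and this influence may depend on both $u_i$ and $u_j$. Requiring $P_{ii}\geq1/2$ costs nothing, since $(P,L)$ can be replaced by $((I+P)/2,2L)$.

\begin{assumption}[Fast variation]\label{ass_fast}
There are a map $\fav$ and numbers $\delta(\e)\to0$ as $\e\to0$ such that, for $0\leq t_1\leq t_2\leq t_1+1$ and $u\in\Gamma$, the map
$$
x\mapsto\int_{t_1}^{t_2}\big(f(x,u,s/\e)-\fav(x,u)\big)ds
$$
satisfies~\eqref{eq:growth} and~\eqref{eq:lip} with $\delta(\e)L$ in place of $L$.
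\end{assumption}

This is a network form of the hypothesis of general averaging~\cite[Section~10.6]{khalil}. If each $f_i$ is periodic in $\theta$, with its own period at most $1$, it holds with $\delta(\e)=2\e$. Letting $\e\to0$ shows that $\fav$ satisfies~\eqref{eq:growth} and~\eqref{eq:lip}.

\begin{assumption}[Slow input]\label{ass_slow}
The input takes values in $\Gamma$, and each $u_j$ is right-continuous and of locally bounded variation. It may be random.
\end{assumption}

We put $u(t):=u(0)$ for $t<0$ and denote by $|du_j|$ the total variation measure of $u_j$, which includes its jumps.

\begin{assumption}[Average network]\label{ass_av}
There are $M\geq1$ and $\lambda_0>0$ with the following property. For each constant $u\in\Gamma$, the system
\begin{equation}\label{eq:av}
\dot y=\fav(y,u)
\end{equation}
leaves $X$ forward invariant and has an equilibrium $\varphi(u)\in X$ with $\|\varphi(u)\|\leq b$, and its solutions in $X$ satisfy
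$$
\|y(t)-\varphi(u)\|\leq Me^{-\lambda_0t}\|y(0)-\varphi(u)\|,\qquad t\geq0.
$$
\end{assumption}

\begin{remark}
Individual nodes may be unstable. Also, suppose that at most $e^{o(k)}$ nodes are reachable from any node in $k$ steps, as on rings and lattices. Then the decay in Assumption~\ref{ass_av} follows from size-independent decay $M'e^{-\lambda't}$ in the Euclidean norm, which is the norm used in~\cite{TLS}. Indeed, reset to equilibrium all nodes not reachable from $i$ in $k=\lceil4Lt\rceil$ steps. By~\eqref{eq:lip}, $|y_i(t)-\varphi_i|$ is at most $(M'e^{-\lambda't+o(k)}+2^{-k}e^{2Lt})\|y(0)-\varphi\|$, and this factor is below $1/2$ for a fixed large $t$.
\end{remark}

Let $(\xi_\sigma)_{\sigma\geq0}$ be the right-continuous random walk that hops according to $P$ at the instants of a Poisson process of rate one. Hops from a node to itself are counted, and $n_\sigma$ is the number of hops up to $\sigma$. The walk is independent of $u$. With $\xi_0=i$, we write $\Ew_i$ for the expectation over the walk alone and $\EE_i$ for the expectation over both the walk and $u$.

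\begin{definition}[Network variation]\label{def_V}
The variation met by the walk, run backward from time $t_2$ to time $t_1$, is
$$
S(t_1,t_2):=\sum_{j=1}^N\int_{(t_1,t_2]}1_{\{\xi_{t_2-s}=j\}}\,|du_j|(s).
$$
For $c>0$, the \emph{network variation} of $u$ is
$$
\V_c(t_1,t_2):=\frac1c\ln\max_i\EE_i\,e^{cS(t_1,t_2)}.
$$
\end{definition}

For deterministic $u$, the network variation never exceeds the total variation of $u$, and the two agree when $N=1$. For such $u$ and $t_0\leq t_1\leq t_2\leq t_3$, we also have
\begin{subequations}\label{eq:prop}
\begin{align}
\V_c(t_1,t_3)&\leq\V_c(t_1,t_2)+\V_c(t_2,t_3),\\
\V_c(t_1,t_2)&\leq\V_c(t_0,t_3)+(t_3-t_2)/c.
\end{align}
\end{subequations}
Both follow from the Markov property. The second also uses that the walk makes no hop during a time $s$ with probability $e^{-s}$.

\begin{theorem}[Size-independent tracking]\label{th_track}
Given $L,M,\lambda_0$ and $\lambda\in(0,\lambda_0)$, there are positive constants $c,\mu,p,\rho,\delta^\star$, depending only on these four numbers, with the following property. Let Assumptions~\ref{ass_f}--\ref{ass_av} hold, let $\delta(\e)\leq\delta^\star$, and suppose that for some $\alpha\geq0$,
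\begin{equation}\label{eq:cond}
\V_c(t_1,t_2)\leq\mu(t_2-t_1)+\alpha,\qquad 0\leq t_1\leq t_2.
\end{equation}
Then, for every deterministic $x(0)\in X$, every node $i$, and every $t\geq0$,
\begin{multline}\label{eq:track}
\EE|x_i(t)-\varphi_i(u(t))|\leq\rho e^{c\alpha}\Big(e^{-\lambda t}(b+\|x(0)\|)\\+b\,\delta(\e)+b\,D_i(t)\Big),
\end{multline}
where
$$
D_i(t):=\Big(\EE_i\int_0^\infty e^{-\sigma}|u_{\xi_\sigma}(t)-u_{\xi_\sigma}(t-\sigma)|^pd\sigma\Big)^{1/p}\leq1.
$$
\end{theorem}

For deterministic $u$, the bound~\eqref{eq:track} is pointwise. The term $D_i(t)$ measures recent changes of the input near node $i$. A node therefore tracks well whenever its own surroundings are quiet, even if other parts of the network are always switching. When $b=0$, the origin is a common equilibrium and~\eqref{eq:track} gives exponential stability.

\begin{remark}\label{rem_local}
Suppose that $u$ is deterministic and that each node obeys the total variation bound of~\cite{gao,TLS}, namely
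\begin{equation}\label{eq:node}
|du_j|((t_1,t_2])\leq\mu_0(t_2-t_1)+\alpha_0,\qquad t_1\leq t_2.
\end{equation}
Then $D_i(t)\leq p\mu_0+\alpha_0$, and by Fubini's theorem the long-run time average of $D_i^p$ is at most $\mu_0$. Applying~\eqref{eq:node} to each sojourn of the walk gives
$$
\V_c(t_1,t_2)\leq\Big(\mu_0+\frac{e^{c\alpha_0}-1}{c}\Big)(t_2-t_1)+\alpha_0.
$$
Hence, if both $\mu_0$ and $\alpha_0$ are small, we obtain a tube of radius $O(\mu_0+\alpha_0+\delta(\e))$ on every graph. Large $\alpha_0$, which includes switching, is the subject of Theorem~\ref{th_graph}. Our constants are conservative. Theorem~\ref{th_track} recovers neither the explicit threshold of~\cite{TLS} nor its treatment of maps that are only locally Lipschitz.
\end{remark}

We turn to necessity. A \emph{two-mode input with node dwell time} $\tau_0$ is a deterministic input with values in $\{0,1\}^N$ in which switches of the same node are at least $\tau_0$ apart. Switches of different nodes are unrestricted.

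\begin{theorem}[Converse]\label{th_conv}
For all $c,\mu,\tau_0>0$ there are $L,M,\lambda_0$ with the following property. Every $P$ carries a linear network with $x_i\in\RR^2$, $\Gamma=\{0,1\}^N$, and no fast variation, which satisfies Assumptions~\ref{ass_f},~\ref{ass_fast}, and~\ref{ass_av} with these constants and $b=0$. For every two-mode input with node dwell time $\tau_0$, its transition matrix obeys
\begin{equation}\label{eq:lower}
\|\Phi(t_2,t_1)\|\geq\tfrac14e^{c(\V_c(t_1,t_2)-\mu(t_2-t_1)-1)}
\end{equation}
for all $0\leq t_1\leq t_2$.
\end{theorem}

The constants in Theorems~\ref{th_track} and~\ref{th_conv} do not match. The two theorems nevertheless give an exact test for any proposed scale $\mathcal U_1,\mathcal U_2,\dots$ of increasingly slow inputs.

\begin{corollary}\label{cor}
Let each $\mathcal U_k$ be a set of pairs $(P,u)$, of any sizes, where $u$ is a two-mode input with a fixed node dwell time $\tau_0>0$. The following are equivalent.
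\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item For all $L,M,\lambda_0$ there are $k,K,\delta^\star>0$ such that, for every $(P,u)\in\mathcal U_k$, every network satisfying Assumptions~\ref{ass_f}--\ref{ass_av} with these data and $\delta(\e)\leq\delta^\star$ obeys $\|x(t_2)\|\leq K(b+\|x(t_1)\|)$ for all $0\leq t_1\leq t_2$ and $x(t_1)\in X$.
\item For all $c,\mu>0$ there are $k,\alpha$ such that~\eqref{eq:cond} holds for every $(P,u)\in\mathcal U_k$.
\end{enumerate}
\end{corollary}

Indeed, (ii) implies (i) by Theorem~\ref{th_track} applied from the initial time $t_1$. Conversely, (i) implies (ii) by~\eqref{eq:lower}, with $\alpha=1+\ln(4K)/c$.

Next we decide when the node-wise bound~\eqref{eq:node} is enough. The walk sampled at independent exponential intervals of mean one has the transition matrix
$$
G:=\int_0^\infty e^{-\sigma}e^{\sigma(P-I)}d\sigma=\sum_{n\geq0}2^{-n-1}P^n.
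$$

\begin{definition}[Relay index]
For a family $\mathcal P$ of matrices $P$, let
$$
\omega_m:=\sup\|GI_{B_1}GI_{B_2}\cdots GI_{B_m}\|,
$$
where the supremum is over $P\in\mathcal P$ and pairwise disjoint sets of nodes $B_1,\dots,B_m$. The \emph{relay index} is $r(\mathcal P):=\lim_m\omega_m^{1/m}=\inf_m\omega_m^{1/m}$.
\end{definition}

The limit exists because $\omega_{m+m'}\leq\omega_m\omega_{m'}$. The number $\omega_m$ is the best probability with which the sampled walk can pass through $m$ disjoint sets in a prescribed order.

\begin{theorem}[Classification of graphs]\label{th_graph}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item If $r(\mathcal P)=0$, then for all $c,\mu,\alpha_0>0$ there are $\mu_0,\alpha>0$ such that, for every $P\in\mathcal P$ and every deterministic input,~\eqref{eq:node} implies~\eqref{eq:cond}. Theorem~\ref{th_track} then applies uniformly over $\mathcal P$.
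\item If $r(\mathcal P)>0$, then there is one choice of $c,\mu,\tau_0$ for which the networks of Theorem~\ref{th_conv} have $\sup\|\Phi(t,0)\|=\infty$. The supremum is over $P\in\mathcal P$, $t\geq0$, and inputs in which each node switches at most once.
\end{enumerate}
\end{theorem}

\begin{remark}
Write $P=(I+Q)/2$. If $(Q^k)_{ij}\leq K/N$ with $k$ and $K$ fixed, then $r(\mathcal P)=0$. To see this, note that $G=\frac23I+\frac13GQ$ and that the first term vanishes between disjoint sets. Hence $\|I_{B_l}GI_{B_{l+1}}\cdots GI_{B_{l+k}}\|\leq K|B_{l+k}|/N$, and the arithmetic-geometric mean inequality gives $\omega_{mk+1}\leq(K/m)^m$. This covers mean-field coupling and all symmetric $Q$ whose second singular value is at most $N^{-1/k}$.

On the other hand, $G\geq P/4$. So $r(\mathcal P)>0$ if there are arbitrarily long simple paths with weights bounded below. It is also positive for regular graphs with equal weights and unbounded girth, however large their degrees are: take for $B_l$ the spheres around a node.
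\end{remark}

Randomized timing helps on every graph. Suppose that $u_j$ changes only at the instants $n\tau+\theta_{j,n}$, $n\geq0$, where each offset $\theta_{j,n}$ is uniform on $(0,\tau]$. The new values are arbitrary. Put $\ell_N:=\ln N/\ln\ln N$.

\begin{theorem}[Random offsets]\label{th_rand}
Fix $c,\mu>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item If all $\theta_{j,n}$ are independent and $\tau\geq(e^c-1)/(c\mu)$, then for every $P$ the random input satisfies~\eqref{eq:cond} with $\alpha=0$, and $D_i(t)\leq\tau^{-1/p}$.
\item Let $\theta_{j,n}=\theta_j$, with $\theta_1,\dots,\theta_N$ independent. There is $C=C(c,\mu)$ such that, for all large $N$, every $P$, and every $\tau\geq C\ell_N$, the realized input satisfies~\eqref{eq:cond} with $\alpha=C\ell_N$ with probability at least $1-1/N$.
\item The order $\ell_N$ is sharp. Take the network of Theorem~\ref{th_conv} with parameters $(16,1/16,1)$ on the ring $P_{i,i\pm1}=1/4$, and let each node change mode at all of its instants in (b). For all large $N$ and every $\tau\in[3,\ell_N]$, this network has an exponentially growing solution with probability at least $1-1/N$.
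\end{enumerate}
\end{theorem}

In case (b), the factor $e^{c\alpha}$ in~\eqref{eq:track} is $N^{o(1)}$, and the decay rate $\lambda$ does not depend on $N$.

\section{PROOF OF THEOREM~\ref{th_track}}
We proceed in four steps: (1) turn frozen stability into a local contraction; (2) compare~\eqref{eq:sys} with~\eqref{eq:av} on one time window; (3) chain the windows to bound the state; (4) chain them again to bound the tracking error.

Choose an integer $T\geq1$ with $Me^{-\lambda_0T}\leq e^{-\lambda T}/36$, and put $\vartheta:=e^{-\lambda T}$ and $\kappa:=\vartheta/12$. Choose $q_0\geq\max\{3,T\}$ with
\begin{equation}\label{eq:q0}
2^{-q_0/2}e^{T(L^2+1)/2}\leq\kappa/6,
\end{equation}
and set $p:=2q_0$. The constants $C_0,C_1,\dots$ below depend only on $L,M,\lambda_0,\lambda$. We write $\delta=\delta(\e)$ and $a(t):=b\one+[x(t)]$. Conditioning on $n_T$ shows that, for $K>0$ and $z\in\RR^N$,
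\begin{equation}\label{eq:poisson}
(e^{KTP}z)_i=\Ew_i\big(e^TK^{n_T}z_{\xi_T}\big).
\end{equation}
Since $P\geq0$, Gronwall's inequality holds entrywise for integral inequalities with kernel $LP$.

\subsection{Local Contraction of the Frozen Network}
\begin{lemma}\label{lem_loc}
Let $y$ solve~\eqref{eq:av} in $X$ with $u=\bar u\in\Gamma$, and let $z:=[y(0)-\varphi(\bar u)]$. For all $q\geq q_0$ and all $i$,
$$
|y_i(T)-\varphi_i(\bar u)|\leq\kappa\big(\Ew_iz_{\xi_T}^q\big)^{1/q}.
$$
\end{lemma}
\begin{proof}
Let $\zeta:=(\Ew_iz_{\xi_T}^q)^{1/q}$ and take $s>2\zeta$. Move each $y_j(0)$ toward $\varphi_j(\bar u)$ by the distance $(z_j-s)_+$. The resulting point $y'(0)$ lies in $X$ by convexity, and $\|y'(0)-\varphi(\bar u)\|\leq s$. By Assumption~\ref{ass_av}, the solution from this point satisfies $|y_i'(T)-\varphi_i(\bar u)|\leq\kappa s/3$.

Next use~\eqref{eq:lip},~\eqref{eq:poisson}, the Cauchy--Schwarz inequality, and $(z_j-s)_+^2\leq s^{2-q}z_j^q$. Together with~\eqref{eq:q0}, they give
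\begin{align*}
|y_i(T)-y_i'(T)|&\leq\Ew_i\big(e^TL^{n_T}(z_{\xi_T}-s)_+\big)\\
&\leq e^{T(L^2+1)/2}\,s\,(\zeta/s)^{q/2}\leq\kappa s/6.
\end{align*}
Add the two bounds and let $s$ decrease to $2\zeta$.
\end{proof}

\subsection{Comparison on One Window}
\begin{lemma}\label{lem_win}
Fix a realization of $u$, a value $\bar u\in\Gamma$, and times $t_0\geq0$ and $t_1=t_0+T$. Let $y$ solve~\eqref{eq:av} with input $\bar u$ and $y(t_0)=x(t_0)$. Put $d_\sigma:=|u_{\xi_\sigma}(t_1-\sigma)-\bar u_{\xi_\sigma}|$. For all $q\geq3$ and all $i$,
\begin{multline*}
|x_i(t_1)-y_i(t_1)|^q\\\leq C_0^q\,\Ew_i\Big(\Big(\delta^q+\int_0^Td_\sigma^q\,d\sigma\Big)a_{\xi_T}(t_0)^q\Big).
\end{multline*}
\end{lemma}
\begin{proof}
Write $a=a(t_0)$ and let $s\in[t_0,t_1]$. By~\eqref{eq:growth}, both $b\one+[x(s)]$ and $b\one+[y(s)]$ are at most $e^{L(s-t_0)P}a$. Consequently, $\int_{t_0}^s[\dot y]\leq e^{LTP}a$.

We begin with the fast variation. Put $F(x,s):=f(x,\bar u,s/\e)-\fav(x,\bar u)$ and $W(x,s):=\int_{t_0}^sF(x,s')ds'$. By Assumption~\ref{ass_fast}, $W(\cdot,s)$ satisfies~\eqref{eq:growth} and~\eqref{eq:lip} with constant $T\delta L$. For a partition $(s_k)$ of $[t_0,s]$, summation by parts gives
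\begin{multline*}
\sum_k\int_{s_k}^{s_{k+1}}F(y(s_{k+1}),s')ds'=W(y(s),s)\\
-\sum_k\big(W(y(s_{k+1}),s_k)-W(y(s_k),s_k)\big).
\end{multline*}
Refining the partition, we obtain
$$
\Big[\int_{t_0}^sF(y(s'),s')ds'\Big]\leq2T\delta LPe^{LTP}a\leq2\delta e^{2LTP}a.
$$

Now write $\dot x-\dot y$ as the sum of three terms: $f(x,u,\cdot)-f(x,\bar u,\cdot)$, $f(x,\bar u,\cdot)-f(y,\bar u,\cdot)$, and $F(y,\cdot)$. Let $\Lambda_\sigma:=\operatorname{diag}[u(t_1-\sigma)-\bar u]$. Then~\eqref{eq:lipu},~\eqref{eq:lip}, and Gronwall's inequality yield
\begin{multline}\label{eq:gronwall}
[x(t_1)-y(t_1)]\leq2\delta e^{3LTP}a\\
+\int_0^Te^{L\sigma P}L(\Lambda_\sigma P+P\Lambda_\sigma)e^{L(T-\sigma)P}a\,d\sigma.
\end{multline}
When the exponentials are expanded, the coefficient of $P^k\Lambda_\sigma P^la$ in the integrand is
$$
L^{k+l}\,\frac{\sigma^k}{k!}\,\frac{(T-\sigma)^l}{l!}\Big(\frac k\sigma+\frac l{T-\sigma}\Big).
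$$
Conditioning on $n_\sigma=k$ and $n_T-n_\sigma=l$ shows that the $i$th entry of the integral equals $\Ew_i\int_0^TR_\sigma d_\sigma a_{\xi_T}\,d\sigma$, where
$$
R_\sigma:=e^TL^{n_T}\Big(\frac{n_\sigma}\sigma+\frac{n_T-n_\sigma}{T-\sigma}\Big).
$$
The variables $n_\sigma$ and $n_T-n_\sigma$ are independent, and $\EE(n_\sigma L^{n_\sigma})^{3/2}=O(\sigma)$ on $[0,T]$. Hence $\EE R_\sigma^{3/2}=O(\sigma^{-1/2}+(T-\sigma)^{-1/2})$, which is integrable, with constants depending only on $L$ and $T$.

The exponent conjugate to $q$ is at most $3/2$. H\"older's inequality in $(\sigma,\xi)$ therefore bounds the $i$th entry of the integral by a constant times $(\Ew_i\int_0^Td_\sigma^qa_{\xi_T}^q\,d\sigma)^{1/q}$. Likewise, by~\eqref{eq:poisson}, the $i$th entry of the first term in~\eqref{eq:gronwall} is at most a constant times $\delta(\Ew_ia_{\xi_T}^q)^{1/q}$. The lemma follows.
\end{proof}

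\subsection{Boundedness of the State}
We now fix the remaining constants:
$$
\delta^\star:=\min\Big\{1,\frac\kappa{C_0}\Big\},\quad c:=T\Big(\frac{6C_0}\vartheta\Big)^p,\quad\mu:=\frac1{cT}.
$$
Let $m_j(s):=|du_j|((s-T,s])$. Apply both lemmas with $q=p$ and $\bar u=u(t_0)$. Since $d_\sigma\leq1$, we have $d_\sigma^p\leq m_{\xi_\sigma}(t_1-\sigma)$. Moreover, $[x(t_0)-\varphi(\bar u)]\leq a(t_0)$ and
$$
a_i(t_1)\leq2b+|y_i(t_1)-\varphi_i(\bar u)|+|x_i(t_1)-y_i(t_1)|.
$$
With $J:=\int_0^Tm_{\xi_\sigma}(t_1-\sigma)d\sigma$, it follows that
\begin{align}
a_i(t_1)^p&\leq(6b)^p+3^p\,\Ew_i\big((2\kappa^p+C_0^pJ)a_{\xi_T}(t_0)^p\big)\notag\\
&\leq(6b)^p+(\vartheta/2)^p\,\Ew_i\big(e^{cJ/T}a_{\xi_T}(t_0)^p\big).\label{eq:step}
\end{align}

Fix $t\geq0$ and let $k:=\lfloor t/T\rfloor$. By~\eqref{eq:growth},
$$
\|a(t-kT)\|\leq A_0:=e^{LT}(b+\|x(0)\|).
$$
Iterate~\eqref{eq:step} backward from $t$ using the Markov property, and then average over $u$. This gives
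\begin{equation}\label{eq:iter}
\EE\,a_i(t)^p\leq(6b)^p\sum_{l<k}(\vartheta/2)^{pl}Z_l+(\vartheta/2)^{pk}Z_kA_0^p,
\end{equation}
where $Z_l:=\EE_i\exp\big(\frac cT\int_0^{lT}m_{\xi_\sigma}(t-\sigma)d\sigma\big)$.

Insert the definition of $m_j$ in this integral. For variation occurring at time $s$, substitute $\eta=t-\sigma-s\in[0,T)$. Fubini's theorem gives
$$
\int_0^{lT}m_{\xi_\sigma}(t-\sigma)d\sigma=\int_0^TS(t-\eta-lT,\,t-\eta)\,d\eta.
$$
Condition~\eqref{eq:cond} extends to negative times, where $u$ is constant. Jensen's inequality in $\eta$ thus yields $Z_l\leq e^{c(\mu lT+\alpha)}=e^{l+c\alpha}$. Since $2^{-p}e\leq1/2$ and $\vartheta^k\leq e^{-\lambda t}/\vartheta$, we conclude from~\eqref{eq:iter} that
\begin{equation}\label{eq:bound}
\max_i\big(\EE\,a_i(t)^p\big)^{1/p}\leq C_1e^{c\alpha}\big(b+e^{-\lambda t}\|x(0)\|\big).
\end{equation}

\subsection{Tracking of the Moving Equilibrium}
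Fix $i$ and $t$, and keep $k=\lfloor t/T\rfloor$. This time we freeze the input at its final value $\bar u=u(t)$ in every window, so that no regularity of $\varphi$ is needed. Put $q:=q_0$, $s_l:=t-lT$, and
\begin{align*}
\Delta_\sigma&:=|u_{\xi_\sigma}(t)-u_{\xi_\sigma}(t-\sigma)|,\\
\zeta_l&:=\big(\EE_i|x_{\xi_{lT}}(s_l)-\varphi_{\xi_{lT}}(u(t))|^q\big)^{1/q}.
\end{align*}
For $l<k$, apply both lemmas on $[s_{l+1},s_l]$ at the node $\xi_{lT}$. The Markov property and the inequalities of Minkowski and Cauchy--Schwarz give
\begin{multline*}
\zeta_l\leq\kappa\zeta_{l+1}+C_0\Big(\delta+\Big(T\,\EE_i\int_{lT}^{(l+1)T}\Delta_\sigma^pd\sigma\Big)^{1/p}\Big)\\
\times\big(\EE_i\,a_{\xi_{(l+1)T}}(s_{l+1})^p\big)^{1/p}.
\end{multline*}
The walk is independent of $u$, so~\eqref{eq:bound} at time $s_{l+1}$ bounds the last factor. Since $p\geq T$, the term containing $\Delta_\sigma$ is at most $2e^{l+1}D_i(t)$. Therefore
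$$
\zeta_l\leq\kappa\zeta_{l+1}+C_2e^{c\alpha}(e/\vartheta)^l(\delta+D_i(t))\big(b+e^{-\lambda t}\|x(0)\|\big).
$$
We have $\kappa e/\vartheta=e/12<1$ and $\zeta_k\leq A_0$. Iteration gives
$$
\zeta_0\leq\vartheta^kA_0+C_3e^{c\alpha}(\delta+D_i(t))\big(b+e^{-\lambda t}\|x(0)\|\big).
$$
Finally, $\delta+D_i(t)\leq2$ and $\EE|x_i(t)-\varphi_i(u(t))|\leq\zeta_0$. This proves~\eqref{eq:track}.

\section{PROOF OF THEOREM~\ref{th_conv}}\label{sec_conv}
We build a positive network in which each switch multiplies the output of the switching node by at least $e^c$. Put $g:=2e^c$ and $\beta:=c\mu$. Write $x_i=(v_i,w_i)$ when $u_i=0$ and $x_i=(w_i,v_i)$ when $u_i=1$. A switch leaves $x_i$ unchanged and exchanges the labels $v_i$ and $w_i$. With the output $h_i:=v_i+gw_i$, the network is
\begin{equation}\label{eq:test}
\begin{aligned}
\dot v_i&=-(1+\beta)v_i+(g/\tau_0)w_i+(Ph)_i,\\
\dot w_i&=-(1+\beta+1/\tau_0)w_i.
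\end{aligned}
\end{equation}
Because $P_{ii}\geq1/2$, Assumption~\ref{ass_f} holds with $b=0$ and some $L=L(g,\beta,\tau_0)$. Assumption~\ref{ass_fast} holds with $\delta=0$. Between switches,
\begin{equation}\label{eq:h}
\dot h=(P-I)h-\beta h.
\end{equation}
For frozen $u$, both $\|h\|$ and $\|w\|$ thus decay at least like $e^{-\beta t}$. Since $|h_i|\leq2g|x_i|$ and $v=h-gw$, Assumption~\ref{ass_av} holds with $M=4g$ and $\lambda_0=\beta$.

Start at time $t_1$ from $v=\one$ and $w=0$, so that $\|x(t_1)\|=1$. The state remains nonnegative. Just after a switch of node $i$, we have $gw_i\leq h_i$. Until the next switch of that node, $h_i$ is continuous with $\dot h_i\geq-(1+\beta)h_i$, while $w_i$ decays at the rate $1+\beta+1/\tau_0$. Hence $gw_i\leq h_i/e$ just before that next switch. The same holds before the first switch, when $w_i=0$.

Thus $v_i\geq h_i/2$ just before every switch of node $i$. In terms of these values, the new output is $w_i+gv_i\geq e^ch_i$.

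Let $s_1<\dots<s_n$ be the switching instants in $(t_1,t_2]$. Let $E_l$ be the diagonal matrix with entry $e^c$ at the nodes switching at $s_l$ and entry $1$ elsewhere. With $\Pi_s:=e^{s(P-I)}$, equation~\eqref{eq:h} gives
$$
e^{\beta(t_2-t_1)}h(t_2)\geq\Pi_{t_2-s_n}E_n\Pi_{s_n-s_{n-1}}\cdots E_1\Pi_{s_1-t_1}\one.
$$
Since $\Pi_s$ is the transition matrix of the walk, the $i$th entry on the right is $\EE_ie^{cS(t_1,t_2)}$. Now~\eqref{eq:lower} follows from $\|x(t_2)\|\geq\|h(t_2)\|/(2g)$.

\section{PROOF OF THEOREM~\ref{th_graph}}
\subsection{Zero Relay Index}
We will choose a large integer $H$, set $\mu_0:=1/H$, and show that $\V_c(t-H,t)\leq\mu H$ for all $t$. By~\eqref{eq:prop}, condition~\eqref{eq:cond} then holds with $\alpha=\mu H$.

Put $A:=\alpha_0+1$ and $\nu_k:=1+n_k-n_{k-1}$. The $\nu_k$ are independent and identically distributed. By dominated convergence, there are $\eta>0$ small and $K>0$ large such that
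\begin{equation}\label{eq:etaK}
\EE\exp\big(2c(\eta\nu_1+A(\nu_1-K)_+)\big)\leq e^{c\mu}.
\end{equation}
By~\eqref{eq:node}, each node has variation at most $A$ on $(t-H,t]$. Divide this interval into the slots $(t-k,t-k+1]$, $k=1,\dots,H$. Call a node \emph{busy} in a slot if its variation there exceeds $\eta$. Each node is busy in at most $J:=\lceil A/\eta\rceil$ slots.

Call slot $k$ \emph{hit} if $\xi_\sigma$ is busy in that slot for some $\sigma\in[k-1,k)$. Let $Y$ be the number of hit slots. The walk visits at most $\nu_k$ nodes during slot $k$, so
\begin{equation}\label{eq:split}
S(t-H,t)\leq\sum_{k=1}^H\big(\eta\nu_k+A(\nu_k-K)_+\big)+AKY.
\end{equation}

Let $\gamma:=\mu/(4AK)$ and $m:=\lceil\gamma H/J\rceil$. We claim that, from every starting node,
\begin{equation}\label{eq:Y}
\PP(Y>\gamma H)\leq J\,2^He^H2^m\omega_m.
\end{equation}
Let $B_k^l$ be the set of nodes whose $l$th busy slot is slot $k$. For fixed $l$, these sets are pairwise disjoint. If $Y>\gamma H$, there are $l\leq J$ and $k_1<\dots<k_m$ such that the walk visits $B_{k_1}^l,\dots,B_{k_m}^l$ in this order before $\sigma=H$. There are at most $J2^H$ choices of $l,k_1,\dots,k_m$.

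Fix one choice. The visits occur after some numbers of hops $j_1\leq\dots\leq j_m\leq n_H$. The sequence of visited nodes is independent of $n_H$, and $\PP(n_H\geq j_m)\leq e^H2^{-j_m}$. Sum over $j_1,\dots,j_m$ and use $\sum_n2^{-n}P^n=2G$. The probability for this choice is then at most
$$
e^H2^m\|GI_{B_{k_1}^l}\cdots GI_{B_{k_m}^l}\|\leq e^H2^m\omega_m,
$$
which proves~\eqref{eq:Y}.

Since $Y\leq H$, we obtain
$$
\EE_ie^{2cAKY}\leq e^{c\mu H/2}+J\big(2e^{1+2cAK}\big)^H2^m\omega_m.
$$
The last term tends to zero as $H\to\infty$, because $m\geq\gamma H/J$ and $\omega_m^{1/m}\to0$. So $\EE_ie^{2cAKY}\leq e^{c\mu H}$ for a large $H$ that does not depend on $P\in\mathcal P$, $u$, $i$, or $t$. Combining this with~\eqref{eq:etaK} and~\eqref{eq:split} through the Cauchy--Schwarz inequality gives $\EE_ie^{cS(t-H,t)}\leq e^{c\mu H}$, as required.

\subsection{Positive Relay Index}
Let $r:=r(\mathcal P)>0$ and $K:=2\ln(8/r)$. For each $m\geq1$ we have $\omega_m\geq r^m$. Hence there are $P\in\mathcal P$, a node $i$, and disjoint sets $B_1,\dots,B_m$ such that
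$$
\PP_i(\xi_{\sigma_l}\in B_l\text{ for all }l\leq m)\geq(r/2)^m,
$$
where $\sigma_1<\sigma_2<\cdots$ are the points of an independent Poisson process of rate one. Also,
$$
\PP(\sigma_m>Km)\leq2^me^{-Km/2}=(r/4)^m.
$$
So there are deterministic $0<\sigma_1<\dots<\sigma_m\leq Km$ for which the first probability is at least $(r/4)^m$.

Put $t:=Km+1$. Let the nodes of $B_l$ switch once, at time $t-\sigma_l$, and let no other switch occur. Then $e^{c\V_c(0,t)}\geq(e^cr/4)^m$. Apply Theorem~\ref{th_conv} with $e^c=8e^K/r$, $\mu=1/c$, and $\tau_0=1$, none of which depends on $m$. It gives $\|\Phi(t,0)\|\geq\frac14e^{-c-1}2^m$, and $m$ is arbitrary.

\section{PROOF OF THEOREM~\ref{th_rand}}
Let $\bar S(t_1,t_2)$ count the instants $n\tau+\theta_{j,n}\in(t_1,t_2]$ at which the backward walk is at the corresponding node $j$. Jumps have size at most one, so $S\leq\bar S$.

Condition on the walk. In case (a), $\bar S$ is then a sum of independent Bernoulli variables whose means add up to $(t_2-t_1)/\tau$. The same is true in case (b) if $(t_1,t_2]$ lies within one period. In both situations,
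\begin{equation}\label{eq:annealed}
\EE_ie^{c'\bar S(t_1,t_2)}\leq\exp\big((e^{c'}-1)(t_2-t_1)/\tau\big),\quad c'>0.
\end{equation}
Taking $c'=c$ proves~\eqref{eq:cond} in case (a). A given node has an instant in $(t-\sigma,t]$ with probability at most $\sigma/\tau$. Hence $D_i(t)^p\leq1/\tau$, which completes (a).

\subsection{Fixed Offsets: Upper Bound}
Let $H_0:=5\ell_N/\mu$ and $\tau\geq H_0$. Divide each period into equal blocks of length $H\in[H_0,2H_0]$. For a block and a node $i$, let $Z:=\Ew_ie^{c\bar S}$, with $\bar S$ taken over that block. This is a function of the offsets, and it repeats in every period.

For large $N$ we have $q:=(\ln\tau)/c\geq1$. Jensen's inequality and~\eqref{eq:annealed} with $c'=\ln\tau$ give $\EE Z^q\leq e^H$. Therefore
$$
\PP(Z>e^{c\mu H})\leq e^H\tau^{-\mu H}.
$$
One period contains at most $N\tau$ pairs of a node and a block. For large $N$, the probability that $Z>e^{c\mu H}$ for some pair is thus at most
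$$
N\tau e^H\tau^{-\mu H}\leq NH_0^{-\mu H_0/2}=N^{-3/2+o(1)}\leq1/N.
$$
Outside this event, the realized input has network variation at most $\mu H$ on every block. Cover $(t_1,t_2]$ by blocks and use~\eqref{eq:prop}. This gives~\eqref{eq:cond} with $\alpha=2\mu H+H/c=O(\ell_N)$, proving (b).

\subsection{Fixed Offsets: Lower Bound}
Let $m:=\lfloor\tau/3\rfloor\geq1$, so that $\tau\leq6m$. Call $m$ consecutive nodes $j_1,\dots,j_m$ of the ring a \emph{relay} if $\tau-\theta_{j_k}\in(2k-2,2k-1)$ for every $k$. This event has probability $\tau^{-m}\geq N^{-1/3}$ when $\tau\leq\ell_N$ and $N$ is large. The ring contains $\lfloor N/m\rfloor$ disjoint candidates. The probability of having no relay is therefore at most $\exp(-\lfloor N/m\rfloor N^{-1/3})\leq1/N$.

Given a relay, start the walk at $j_1$ at the end of a period and prescribe the following itinerary:
\begin{itemize}[leftmargin=*,nosep]
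\item for each $k<m$, it hops from $j_k$ to $j_{k+1}$ at some $\sigma\in(2k-1,2k)$;
\item from $\sigma=2m-1$ on, it returns to $j_1$ with one hop in each unit interval;
\item it makes no other hop up to $\sigma=\tau$.
\end{itemize}
This itinerary has probability at least $e^{-\tau}16^{-m}$ and meets $m$ switches. It can be repeated in every period. With $c=16$ and $c\mu=1$, inequality~\eqref{eq:lower} gives
$$
\|\Phi(n\tau,0)\|\geq\tfrac14e^{-16}\big(e^{16m-2\tau}16^{-m}\big)^n\geq\tfrac14e^{-16}e^{mn}.
$$
The input is $2\tau$-periodic, so some Floquet multiplier lies outside the unit circle. This proves (c).

\section{ILLUSTRATION: SWITCHED RING}
On the ring $P_{i,i\pm1}=1/4$, with the labels of Section~\ref{sec_conv} and $g=2e^{16}$, take
\begin{equation}\label{eq:ex}
\begin{aligned}
\dot v_i&=-2v_i+gw_i+\chi_i(t/\e)\textstyle\sum_jP_{ij}\psi(h_j)+u_i,\\
\dot w_i&=-3w_i.
\end{aligned}
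\end{equation}
Here $\psi$ is $1$-Lipschitz with $\psi(0)=0$. Each carrier $\chi_i$ takes values in $[0,2]$, has mean one, and has its own period at most $1$. The value of $g$ is chosen only to keep the estimates short.

For frozen $u$, the average outputs obey $\dot h=-2h+P\psi(h)+u$, with $\psi$ applied entrywise. This system contracts at rate one in the maximum norm, toward an equilibrium that depends on $u$ and has norm at most one. So Assumptions~\ref{ass_f},~\ref{ass_fast}, and~\ref{ass_av} hold with $b=1$, $\delta(\e)=2\e$, and constants independent of $N$. In the \emph{linear case}, where $\psi(s)=s$ and $\chi_i\equiv1$, differences of solutions obey~\eqref{eq:test} with $\beta=\tau_0=1$.

Let $\e$ be small, and let every node change mode once in each period of length $\tau$. We compare four schedules.
\begin{itemize}[leftmargin=*,nosep]
\item \emph{Simultaneous switching.} Here $S(t_1,t_2)\leq(t_2-t_1)/\tau+1$, so Theorem~\ref{th_track} applies with $\tau$ independent of $N$.
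\item \emph{Offsets redrawn in each period.} By Theorem~\ref{th_rand}(a), $\tau$ can again be independent of $N$. The asymptotic mean error at each node is $O(\e+\tau^{-1/p})$.
\item \emph{Offsets drawn once.} By Theorem~\ref{th_rand}(b) and (c), a period of order $\ln N/\ln\ln N$ suffices with high probability, and the linear case needs this order.
\item \emph{Rolling switching.} Let node $l$ (modulo $N$) switch at time $2l$, so that $\tau=2N$. The walk follows $l$ consecutive switches with probability at least $(e^{-2}/2)^l$. In the linear case,~\eqref{eq:lower} gives $\|\Phi(2l,0)\|\geq\frac14e^{-16}(e^{12}/2)^l$, so the network is unstable.
\end{itemize}
For $\tau=2N$, the last two schedules have the same dwell time at each node and the same total variation rate. A criterion based only on these quantities cannot certify random offsets even at this period. The network variation certifies them down to the optimal order.

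\section{CONCLUSION}
For Lipschitz networks whose frozen averages are uniformly exponentially stable in the maximum norm, the variation met by a random walk takes over the role that total variation plays for a single system. A bound on it, together with sufficiently fast variation, gives tracking of a moving equilibrium uniformly in the size and the graph. For two-mode inputs with a node dwell time, the bound is necessary up to its constants.

Two questions remain open:
\begin{itemize}[leftmargin=*,nosep]
\item What are the best $c$ and $\mu$ for given $L$, $M$, and $\lambda_0$? Theorems~\ref{th_track} and~\ref{th_conv} leave a wide quantitative gap.
\item What happens if the frozen equilibria are only locally stable? A rare cluster of switches may then push part of the network out of its basin, and one must control whether the damage spreads.
\end{itemize}

\end{document}
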